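# A short proof of the active learning guarantee in the geometric block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the geometric block model, two hidden communities share a circle, and nodes connect over a longer range within a community than across communities. Chien, Tulino and Llorca showed that deleting the edges that lie in few triangles, and then running the active learning algorithm $S^2$, recovers the communities from a sub-linear number of label queries. We give a short, self-contained proof of their theorem, with the threshold, parameter range and query bound unchanged. The proof consists of two first-moment estimates and a binary search. The same method shows that a different edge filter needs no queries anywhere in the range of that theorem.

## 1 Introduction

Community detection asks for a hidden partition of the nodes of a graph. In its active version, the learner may also ask for the labels of a few nodes. For the stochastic block model, Gadde et al. (2016) showed that a sub-linear number of such queries can give exact recovery where the graph alone does not.

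The stochastic block model has conditionally independent edges, so it misses the tendency of two neighbors of a node to be adjacent. The geometric block model (GBM) of Galhotra et al. (2018) produces this tendency by giving each node a hidden position.

Chien, Tulino and Llorca (2020), henceforth CTL, introduced active learning in the GBM. Their main theorem concerns an algorithm that deletes every edge lying in few triangles and then uses queries to find the remaining cross-cluster edges. The delicate step is to show that the deletions leave each cluster connected.

### 1.1 Contributions

CTL prove connectivity by protecting every short intra-cluster edge. They combine the distribution of the triangle count, a stochastic comparison between edge lengths, a Chernoff bound, concentration of the number of edges, and the connectivity threshold of random geometric graphs. They then import a tail bound for cross-cluster edges and the general analysis of $S^2$.

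We protect only the edge from each node to the next node of its cluster. These edges form a cycle, so no connectivity theorem is needed, and one application of Markov's inequality shows that they survive. The resulting proof has three features.

- **It imports no lemma or theorem.** Section 4.1 and Supplements A–C contain the whole argument, including the analysis of $S^2$.
- **It works at the stated threshold.** The original estimates are borderline there (Remark 4.2).
- **One lemma serves all three guarantees of CTL.** It covers their companion theorem for $\theta_2\le1$ with no extra work, and it replaces the Stein–Chen approximation in the analysis of their second algorithm. For that second algorithm only, we add a vanishing margin to the threshold.

We also apply the method to a filter that compares neighborhoods instead of counting triangles. This filter recovers the clusters without queries whenever $\theta_1-\theta_2\ge4.12$, which includes the whole range of the main theorem.

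### 1.2 Related work

**Active learning on graphs.** The $S^2$ algorithm is due to Dasarathy, Nowak and Zhu (2015), who build on the path bisection of Afshani et al. (2007). Lemma 4.5 is their halving argument, reduced to the case we need.

**Triangle counting in the GBM.** Filtering edges by their triangle counts was analyzed by Galhotra et al. (2018; 2023). The division of the proof into connectivity, cross-cluster edges and queries is that of CTL, as is the first-moment bound in Lemma 4.4. Reading one-dimensional connectivity from consecutive spacings is classical; see Han and Makowski (2008).

**Empty gaps.** The closest work is Yu and Su (2026), who study recovery without queries. Their Lemmas 7 and 9 combine the cost of an empty gap with a Chernoff bound for common neighbors, and Lemma 4.3 rests on the same idea. Their connectivity lemma for deletion follows three candidate edges and three gaps, and leads to a min–max problem in six variables. It also uses edges with very few triangles, which their algorithm keeps and CTL's deletes. Our estimate is a one-edge, one-gap version, in which an explicit choice of weight removes the need to optimize.

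## 2 Notation and the geometric block model

Logarithms are natural unless a base is shown. We write $\ell=\log(n)/n$ and $x_+=\max(x,0)$. "With high probability" means with probability $1-o(1)$.

**Definition 2.1 (GBM).** Fix constants $\theta_1\ge\theta_2>0$ and split $n$ nodes into clusters $V_1,V_2$ of size $n/2$. Place the nodes independently and uniformly on a circle of length $1$. The graph $G$ joins two nodes of the same cluster if their distance is at most $\theta_1\ell$, and two nodes of different clusters if it is at most $\theta_2\ell$.

The learner sees only $G$, and a query reveals the cluster of one node. We take $n$ large enough that $3\theta_1\ell<1$.

**Definition 2.2 (Links).** The *successor* $u^+$ of a node $u$ is the next node of its cluster in the clockwise direction. The pair $(u,u^+)$ is a *link*, and its length is the clockwise distance from $u$ to $u^+$.

Two arcs of radius $\theta_i\ell$ whose centers are $\phi\ell$ apart, with $\phi\le\theta_1$, overlap in length $(2\theta_i-\phi)_+\ell$. Hence two nodes of one cluster at distance $\phi\ell$ have on average $m(\phi)\log n-O(\ell)$ common neighbors, where

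$$m(\phi)=\theta_1-\phi/2+(\theta_2-\phi/2)_+ .$$

The function $m$ is continuous and strictly decreasing. We also use

$$H(x,y)=x\log(x/y)-x+y,\qquad H(0,y)=y.$$

This function vanishes when $x=y$ and increases strictly as either argument moves away from the other.

Our probabilistic tool is the following. If the $Y_w$ are independent, bounded and nonnegative, and $s>0$, then Markov's inequality and $x\le e^{x-1}$ give

$$\mathbb P\Big(\prod_w Y_w\ge s\Big)\le \frac1s\exp\Big(\sum_w(\mathbb EY_w-1)\Big).\tag{1}$$

## 3 Active learning algorithms in the GBM

For nodes $u,v$, let $T^{uv}$ be the number of other nodes adjacent to both, and $D^{uv}$ the number adjacent to exactly one. Both are computed in $G$.

The first two algorithms are those of CTL. They take a parameter $\tau$, and CTL's threshold $E_T$ equals $\tau\ell$. The third is the query-free variant.

> **Algorithm 1 (triangle counting, then $S^2$).**
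>
> *Phase 1.* Form $G_r$ from $G$ by deleting every edge with $T^{uv}\le\tau\log n$.
>
> *Phase 2.* Starting from $G_r$, repeat the following while the graph is connected.
>
> 1. If two different labels have not yet been seen, query a uniformly random unqueried node. Otherwise, among all paths joining two queried nodes with different labels, choose a shortest one and query a midpoint.
> 2. Delete every edge whose ends have been queried and have different labels.
>
> Output the components.

> **Algorithm 2 (one query per component).** Form $G_r$ as in Algorithm 1. Query one node in each component and give its label to the whole component.

> **Algorithm 3 (neighborhood comparison).** Form $G_r$ from $G$ by deleting every edge with $D^{uv}>\frac92\log n$. Output the components.

## 4 Analysis of algorithms

Call a link *broken* if it is not an edge of $G_r$. Let $B$ be the number of broken links, and let $C$ be the set of cross-cluster edges of $G_r$.

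The links of a cluster form a cycle through all its nodes. Therefore both clusters induce connected subgraphs of $G_r$ when $B=0$, and in general $G_r$ has at most $B+2$ components.

Throughout, put

$$t_1=\inf\{t\ge0: H(2\theta_2+t,2\theta_2)>1\},$$

so that $H(2\theta_2+t_1,2\theta_2)=1$.

### 4.1 Analysis of Algorithm 1

We first state the main theorem of CTL and its companion, which are Theorems 4.2 and 4.3 of their arXiv version.

**Theorem 4.1.** Let $\theta_1>2\theta_2\ge2$. Set

$$\eta=\inf\{t\ge0:H(\theta_1+\theta_2-2-t,\ \theta_1+\theta_2-2)>1\},$$

run Algorithm 1 with $\tau=\theta_1+\theta_2-2-\eta$, and let $\epsilon=H(\tau,2\theta_2)$.

**(a)** If $\tau-2\theta_2>t_1$, then with high probability the components after Phase 1 are $V_1$ and $V_2$.

**(b)** If $\tau-2\theta_2>0$, then with high probability the algorithm outputs $V_1,V_2$ after $O(n^{1-\epsilon}\log^3n+\log n)$ queries.

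**Theorem 4.2.** Let $\theta_2\le1$ and $\theta_1>2$. Then (a) and (b) hold with

$$\eta=\inf\{t\ge0:H(2\theta_1-2-t,\ 2\theta_1-2)>2\},\qquad \tau=\theta_1-1-\eta/2,\qquad \epsilon=H(\tau,2\theta_2).$$

*Remark 4.1.* CTL phrase the two cases in terms of $\theta_1-\theta_2-2-\eta$. This equals $\tau-2\theta_2$ in Theorem 4.1 and is at most $\tau-2\theta_2$ in Theorem 4.2, so their hypotheses imply ours. Their companion theorem nominally allows $\theta_1=2$, but then the set defining $\eta$ is empty and no threshold is specified.

We use three lemmas, which are proved in the Supplement.

**Lemma 4.3 (Links survive).** Let $0<R\le2$ and $R<\theta_1$. If $0<\tau<m(R)$ and $H(\tau,m(R))\ge1$, then

$$\mathbb EB=o(n^{1-R/2}).$$

The same holds if Phase 1 is run with $\tau+o(1)$ in place of $\tau$.

**Lemma 4.4 (Few cross-cluster edges survive).** For any $\tau>2\theta_2$, possibly depending on $n$,

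$$\mathbb E|C|\le\tfrac{\theta_2}{2}\,n^{1-H(\tau,2\theta_2)}\log n.$$

**Lemma 4.5 (Binary search).** Suppose both clusters induce connected subgraphs of $G_r$. Then Phase 2 outputs $V_1,V_2$. With probability at least $1-1/n$, it makes at most $1+(|C|+1)\lceil\log_2n\rceil$ queries.

*Proof of Theorems 4.1 and 4.2.* We have $m(2)=\theta_1+\theta_2-2$ in the first theorem and $m(2)=\theta_1-1$ in the second. In both, $H(0,m(2))=m(2)>1$. Since $H(2x,2y)=2H(x,y)$, both definitions of $\eta$ say that

$$0<\tau<m(2),\qquad H(\tau,m(2))=1 .$$

Lemma 4.3 with $R=2$ gives $\mathbb EB=o(1)$. So with high probability both clusters induce connected subgraphs of $G_r$.

In case (a) we have $\epsilon>H(2\theta_2+t_1,2\theta_2)=1$. Lemma 4.4 gives $\mathbb E|C|=o(1)$, so $C$ is empty with high probability.

In case (b), Lemma 4.4 and Markov's inequality give $|C|\le n^{1-\epsilon}\log^2n$ with probability at least $1-\theta_2/(2\log n)$. Lemma 4.5 then gives exact recovery and the query bound. ∎

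*Remark 4.2.* Protecting all edges of length at most $2\ell$, as CTL do, is borderline in two places. First, the Chernoff bound is of order $1/n$ per edge, while there are of order $n\log n$ edges. Their supplement deals with this by perturbing $\eta$. Second, each cluster has on average $\frac n2(1-2\ell)^{n/2-1}\to\frac12$ links longer than $2\ell$, so that radius is critical for connectivity. Working with links avoids both issues, because a link must also span an empty arc, and this gains a power of $n$.

### 4.2 Analysis of Algorithm 2

**Theorem 4.6.** Let $\theta_1\ge2\theta_2\ge2$ and $\tau_0=2\theta_2+t_1$. Define

$$R=\sup\{\,0<r<\min(\theta_1-\theta_2-t_1,\,2):\ H(\tau_0,\theta_1+\theta_2-r)>1\,\},$$

and assume that this set is nonempty. With high probability, Algorithm 2 with $\tau=\tau_0+(\log n)^{-1/2}$ recovers the clusters using at most $\frac32n^{1-R/2}+2$ queries.

*Remark 4.3.* CTL state this bound for $\tau=\tau_0$. At that value Lemma 4.4 gives only $\mathbb E|C|=O(\log n)$, and we make no claim there. Theorems 4.1 and 4.2 need no such margin.

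*Proof.* Let $c=\log(\tau_0/(2\theta_2))>0$. Convexity of $H$ in its first argument gives $H(\tau,2\theta_2)\ge1+c(\log n)^{-1/2}$. By Lemma 4.4,

$$\mathbb E|C|=O\big(e^{-c\sqrt{\log n}}\log n\big)=o(1).$$

So with high probability every component lies in one cluster, and the output is correct.

On $[0,2]$ we have $m(r)=\theta_1+\theta_2-r$. The definition of $R$ and continuity give $H(\tau_0,m(R))\ge1$, $\tau_0<m(R)$ and $R<\theta_1$. By Lemma 4.3 and Markov's inequality, $B\le\frac32n^{1-R/2}$ with high probability. The algorithm makes at most $B+2$ queries. ∎

### 4.3 Analysis of Algorithm 3

**Theorem 4.7.** If $\theta_1-\theta_2>1+\frac92\log2=4.119\ldots$, then with high probability Algorithm 3 outputs $V_1,V_2$. This condition holds in both cases of Theorem 4.1.

The proof is in Supplement D and does not use the three lemmas.

*Remark 4.4.* Recovery without queries requires $\theta_1-\theta_2\ge\frac12$ (Galhotra et al. 2023). The sufficient gap of Yu and Su (2026) grows like $\frac{2+2\sqrt2}{3}\sqrt{\theta_2}$ as $\theta_2\to\infty$. Theorem 4.7 shows that a constant gap suffices. For small $\theta_2$, the earlier sufficient conditions are better.

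# Supplement

## A Proof of Lemma 4.3

Put $z=\tau/m(R)\in(0,1)$. Fix distinct nodes $u,v$ of one cluster and condition on their positions, with $v$ at clockwise distance $\phi\ell$ from $u$ and $\phi\le\theta_1$.

Call a third node a *blocker* if it belongs to their cluster and lies on the clockwise arc from $u$ to $v$. Every blocker is a common neighbor, and $v=u^+$ exactly when there is no blocker. The expected number of blockers is $(\phi/2)\log n-O(\ell)$.

For $w\ne u,v$, define the independent weights

$$Y_w=1-(1-z)\,\mathbf 1\{w\text{ is a common neighbor}\}-z\,\mathbf 1\{w\text{ is a blocker}\}.$$

Thus $Y_w$ is $0$ for a blocker, $z$ for any other common neighbor, and $1$ otherwise. If $v=u^+$ and $T^{uv}\le\tau\log n$, then $\prod_wY_w=z^{T^{uv}}\ge z^{\tau\log n}$. By (1), uniformly in $\phi$,

$$\mathbb P\big(v=u^+,\ T^{uv}\le\tau\log n\big)=O(n^{-f(\phi)}),\tag{2}$$

where

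$$\begin{aligned}
f(\phi)&=\tau\log z+(1-z)\,m(\phi)+z\phi/2\\
&=H(\tau,m(R))+(1-z)\big(m(\phi)-m(R)\big)+z\phi/2 .
\end{aligned}$$

In the last line, the first term is at least $1$. On $[0,R]$ the other two terms are nonnegative and never vanish together. By continuity, there are constants $\delta>0$ and $r\in(R,\theta_1]$ such that $f\ge1+\delta$ on $[0,r]$.

A broken link either is longer than $r\ell$, or is an edge of $G$ to which (2) applies with $\phi\le r$. There are fewer than $n^2$ ordered pairs, and each has $\phi\le r$ with probability $r\ell$. Hence

$$\mathbb EB\le n(1-r\ell)^{n/2-1}+n^2\cdot r\ell\cdot O(n^{-1-\delta})=O\big(n^{1-r/2}+n^{-\delta}\log n\big).$$

This is $o(n^{1-R/2})$, because $r>R$ and $R\le2$. Changing the threshold by $o(\log n)$, with $z$ unchanged, multiplies the bound (2) by $n^{o(1)}$ and leaves the conclusion intact. ∎

## B Proof of Lemma 4.4

Fix $u\in V_1$ and $v\in V_2$, and condition on their positions. A third node $w$ is in the opposite cluster to one of them, so it is a common neighbor with probability at most $2\theta_2\ell$.

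Put $z=\tau/(2\theta_2)>1$. Let $Y_w=z$ for a common neighbor and $Y_w=1$ otherwise. By (1),

$$\mathbb P(T^{uv}>\tau\log n)\le n^{-\tau\log z+2\theta_2(z-1)}=n^{-H(\tau,2\theta_2)}.$$

There are $n^2/4$ such pairs, and each is an edge of $G$ with probability $2\theta_2\ell$. Multiplying the three factors gives the bound. ∎

## C Proof of Lemma 4.5

Phase 2 deletes only edges of $C$. Since each cluster is connected, it stops exactly when all of $C$ has been deleted, and the components are then $V_1,V_2$.

Let $k=\lceil\log_2n\rceil$. While only one label has been seen, each random query finds the other with probability at least $1/2$. So with probability at least $1-2^{-k}\ge1-1/n$, there are at most $k+1$ random queries.

Every later query bisects a path of some length $d$. We have $2\le d<n$, because edges between differently labeled queried nodes have been deleted. The midpoint's label differs from that of one end of the path. By minimality of $d$, the midpoint is therefore unqueried. Moreover, either the query deletes an edge, or the next path has length at most $\lceil d/2\rceil$.

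Since $k$ such halvings would give a length of at most $1$, any $k$ consecutive bisection queries delete an edge of $C$. There are therefore at most $k|C|$ bisection queries. ∎

## D Proof of Theorem 4.7

Keeping an edge when its ends have nearly equal neighborhoods is a known device in correlation clustering (Cohen-Addad et al. 2021). We analyze it with (1). Say that $w$ *separates* $u,v$ if it is counted by $D^{uv}$. The two estimates below are conditional on the positions of $u$ and $v$.

*Links.* Take $u,v,\phi$ and blockers as in Supplement A. A third node separates $u,v$ with probability at most $2\phi\ell$, and a blocker never does. Let $Y_w$ be $0$ for a blocker, $5/4$ for a separating node, and $1$ otherwise. Then

$$\sum_w(\mathbb EY_w-1)\le(n-2)\frac{\phi\ell}{2}-\Big(\frac n2-2\Big)\phi\ell=\phi\ell\le1 .$$

By (1),

$$\mathbb P\big(v=u^+,\ D^{uv}>\tfrac92\log n\big)\le e\,n^{-\frac92\log\frac54},\qquad \tfrac92\log\tfrac54=1.004\ldots$$

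*Cross-cluster edges.* Let $u,v$ lie in different clusters. A third node is adjacent to one of them with probability $2\theta_1\ell$ and to the other with probability $2\theta_2\ell$. It therefore separates them with probability at least $2(\theta_1-\theta_2)\ell$. Let $Y_w$ be $1/2$ for a separating node and $1$ otherwise. By (1),

$$\mathbb P\big(D^{uv}\le\tfrac92\log n\big)=O\big(n^{\frac92\log2-(\theta_1-\theta_2)}\big).$$

*Conclusion.* Both probabilities are $O(n^{-1-\delta})$ for some $\delta>0$, and the expected number of pairs within distance $\theta_1\ell$ is $O(n\log n)$. The expected number of links longer than $\theta_1\ell$ is $n(1-\theta_1\ell)^{n/2-1}=o(1)$, since $\theta_1>2$. Hence $\mathbb EB+\mathbb E|C|=o(1)$, which proves exact recovery.

*The range of Theorem 4.1.* In both cases of that theorem, $\tau>2\theta_2\ge2$. Since $x\log(1+\eta/x)$ increases with $x$,

$$1=H(\tau,\tau+\eta)=\eta-\tau\log(1+\eta/\tau)\le\eta-2\log(1+\eta/2).$$

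The right side increases with $\eta$ and is below $0.88$ at $\eta=5/2$. Thus $\eta>5/2$. The condition $\tau>2\theta_2$ now gives $\theta_1-\theta_2>2+\eta>9/2$, which exceeds $1+\frac92\log2$. ∎
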